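# Orbital Stabilization via Pumping-and-Damping of the Physical Energy: Two Generic Actuators Suffice for Conservative Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pumping-and-damping design of Yi, Ortega, Wu and Zhang stabilizes a planar closed orbit, provided a matching partial differential equation (PDE) has a solution whose energy splits into two decoupled parts. We remove the planarity and the splitting. Our main result concerns frictionless mechanical systems with any number $N\ge2$ of degrees of freedom, and requires no PDE to be solved. For almost every pair of actuators, every periodic orbit of the free motion is exponentially stabilized by a smooth, arbitrarily small static feedback under which the physical energy never moves away from its target value $h$. A single actuator can never do this. If the potential $U$ is Morse with compact sublevel sets and $h$ is a regular value, such a feedback can attract almost all initial states if and only if $\{U\le h\}$ is connected and $U$ has no local minimum above $h$. We also extend Mexican sombrero energy shaping to arbitrary closed orbits, and prove that it represents every smooth exponentially orbitally stable closed loop.

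**Keywords:** orbital stabilization, passivity-based control, underactuated systems, gyroscopic forces.

## 1 Introduction

Sustained oscillation is the normal operating regime of many machines, and the corresponding control task is to stabilize a closed orbit. Established tools include transverse linearization [3], virtual holonomic constraints [4], and immersion and invariance [5]. None of them prescribes the direction in which energy flows during the transient.

Yi, Ortega, Wu and Zhang [1] proposed two designs that do, both based on interconnection and damping assignment passivity-based control (IDA-PBC) [2]. They are Mexican sombrero energy assignment (MSEA) and energy pumping-and-damping (EPD). Their conditions are sufficient only, the orbit must lie in a coordinate plane, and a structured matching PDE must be solved. Brook, Wynn and Fasel [6] recently learned approximate solutions of this PDE. They keep the partitioned structure of [1] and check stability numerically.

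For a conservative plant, the PDE disappears if the physical energy is used. Speed-gradient laws [7] then regulate the energy level, but with $N$ degrees of freedom that level has dimension $2N-1$. An orbit inside it can be selected by adding a workless force, as done for fully actuated systems in [8,9]. The use of small inputs to reach and hold a natural periodic orbit goes back to [10].

This paper determines how many actuators the energy-based approach needs. The contributions are the following.

- **Main result (Proposition 4).** For frictionless mechanical systems, two generic actuators suffice for all natural periodic orbits, whatever $N\ge 2$ is, and one actuator never suffices. For Morse potentials with compact sublevel sets and regular energies, we characterize when convergence can be made almost global.
- **General EPD (Propositions 2 and 3).** Planarity and splitting are removed. For a given matching solution whose passive output is nonzero on a dense subset of the orbit, we obtain a necessary and sufficient condition for exponential stabilization. Additional controllability and detectability hypotheses give almost global convergence.
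- **Solvability of the PDE (Propositions 1 and 5).** Nondegenerate MSEA is feasible exactly when the transverse linearization is stabilizable. Smooth EPD, with a shaped energy, is feasible whenever it is controllable.

Sections 2 and 3 fix the setting, and Section 4 contains the results. Sections 5 and 6 treat oscillator chains and multi-link pendula. Section 7 concludes.

*Notation.* The state space $\mathcal X$ is a product of lines and circles, of dimension $n\ge2$, with its Euclidean metric and Lebesgue measure. The distance from $x$ to a set $\mathcal A$ is $\|x\|_{\mathcal A}$. Mappings are $C^\infty$ unless stated otherwise. We write $L_F$ for the Lie derivative and $a\wedge c:=ac^\top-ca^\top$. A function of $t$ is *flat* if it vanishes at $t=0$ together with all its derivatives.

## 2 Background on IDA-PBC

The plant is
$$\dot x=f(x)+g(x)u,\qquad u\in\mathbb R^m. \tag{1}$$
IDA-PBC seeks a feedback whose closed-loop field $F=f+gu$ satisfies
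$$F=(J-R)\nabla H,\qquad J=-J^\top,\quad R=R^\top. \tag{2}$$
Eliminating $u$ gives the matching PDE.

In [1] the state is split as $(x_p,x_\ell)\in\mathbb R^2\times\mathbb R^{n-2}$, and the orbit lies in a plane $x_\ell=x_\ell^*$. In MSEA [1, Proposition 1], $H$ is minimal on the orbit, $R\ge0$, and $J$ is singular. In EPD [1, Proposition 2], $H=H_p(x_p)+H_\ell(x_\ell)$, no energy flows between the two parts, and the damping of $x_p$ changes sign at the target value of $H_p$.

We use EPD without any splitting. With $\Phi:=H-h$, a closed loop is in *EPD form* if
$$F=(J-\Phi R)\nabla H,\qquad J=-J^\top,\quad R=R^\top\ge0. \tag{3}$$
It then obeys the *pumping-and-damping inequality*
$$\Phi\,\dot\Phi\le0. \tag{4}$$

Where $\nabla H\neq0$, the converse holds. Indeed, (4) forces $L_F\Phi=0$ on $\{\Phi=0\}$, so $L_F\Phi=-\alpha\Phi$ with a smooth $\alpha\ge0$. The standard formulas (cf. [11])
$$J=\frac{F\wedge\nabla H}{|\nabla H|^2},\qquad R=\frac{\alpha}{|\nabla H|^2}I \tag{5}$$
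then give (3). In particular, near the orbit, the closed loops of [1, Proposition 2] are of the form (3) with $H=H_p$.

## 3 Problem Formulation

Let $u_0$ be a feedback for which $F_0:=f+gu_0$ has a nonconstant periodic solution $x_*(t)$, with least period $T$ and image $\mathcal A$. The curve $\mathcal A$ is otherwise arbitrary.

We seek a feedback, equal to $u_0$ on $\mathcal A$, that makes $\mathcal A$ *exponentially stable*: for some $C,c>0$ and all $x(0)$ near $\mathcal A$,
$$\|x(t)\|_{\mathcal A}\le Ce^{-ct}\|x(0)\|_{\mathcal A}.$$
Equivalently, the *multipliers* of $\mathcal A$, that is, the eigenvalues of the linearized Poincaré map, lie in the open unit disc; see [14]. We call $\mathcal A$ *almost globally attractive* if it attracts almost every initial state in $\mathcal X$.

Let $\mathcal M$ be either $\mathcal X$ or a level set that contains $\mathcal A$ and is regular near it. Suppose $F_0$ and the columns of a matrix $B(x)$ are tangent to $\mathcal M$. An *uncontrollable mode* of $(F_0,B)$ on $\mathcal M$ is a complex solution of
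$$\dot\lambda=-DF_0(x_*)^\top\lambda,\qquad \lambda^\top\dot x_*\equiv0,\qquad\lambda^\top B(x_*)\equiv0, \tag{6}$$
which, as a covector on $T\mathcal M$, is nonzero and satisfies $\lambda(0)=\mu\lambda(T)$ for some $\mu\in\mathbb C$. The pair is *stabilizable along $\mathcal A$* if there is no such mode with $|\mu|\ge1$, and *controllable along $\mathcal A$* if there is none at all. The following facts are classical.

**Lemma 1.** There is a smooth $v$, vanishing on $\mathcal A$, that makes $\mathcal A$ exponentially stable for $F_0+Bv$ on $\mathcal M$ if and only if the pair is stabilizable along $\mathcal A$. If the pair is controllable, the multipliers on $\mathcal M$ can be made real, distinct and contained in $(1/2,2/3)$.

*Proof.* Since $\mathcal M$ is orientable, $\mathcal A$ has tubular coordinates $(\theta,z)$ with $x_*(t)=(t\bmod T,0)$. Linearizing gives a periodic system $\dot z=A_\perp(t)z+B_\perp(t)v$, whose modal conditions are (6).

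By [12], a stabilizing periodic gain $K$ exists if and only if all uncontrollable multipliers lie in the open unit disc. By [13], for a controllable pair a periodic gain can assign any self-conjugate set of multipliers with positive product. Both conclusions persist under $L^1$-small changes of the gain, so $K$ may be taken smooth. Set $v=K(\theta)z$ near $\mathcal A$ and cut it off. Conversely, linearizing a stabilizing $v$ gives a stabilizing gain. ∎

## 4 Main Results

### 4.1 Mexican sombrero energy assignment for arbitrary orbits

A *nondegenerate sombrero* for $F$ on an open set $\mathcal B\supset\mathcal A$ is a triple $(H,J,R)$ that satisfies (2) on $\mathcal B\setminus\mathcal A$ and has these properties:

- $H\ge0$ is smooth on $\mathcal B$, has compact sublevel sets, vanishes exactly on $\mathcal A$, and has no other critical points. Its Hessian has rank $n-1$ on $\mathcal A$.
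- $R$ is smooth and positive definite on $\mathcal B$.
- $J$ is smooth off $\mathcal A$, with $\|J(x)\|=O(1/\|x\|_{\mathcal A})$ near $\mathcal A$.

**Proposition 1.** Let $\mathcal A$ be a periodic orbit of a smooth field $F$. If $F$ has a nondegenerate sombrero on $\mathcal B$, then $\mathcal A$ is exponentially stable and attracts $\mathcal B$. Conversely, if $\mathcal A$ is exponentially stable, then $F$ has a nondegenerate sombrero on the entire basin of attraction.

Consequently, some smooth feedback equal to $u_0$ on $\mathcal A$ assigns a nondegenerate sombrero if and only if $(F_0,g)$ is stabilizable along $\mathcal A$.

*Proof.* Near $\mathcal A$, both $H$ and $|\nabla H|^2$ are comparable to $\|x\|^2_{\mathcal A}$. The direct claim thus follows, as in [1], from $\dot H=-\nabla H^\top R\nabla H$ and LaSalle's principle.

For the converse, let $\mathcal B$ be the basin. In tubular coordinates, the periodic Lyapunov equation gives $H_1=z^\top P(\theta)z$ with $P>0$ and $L_FH_1=-|z|^2+O(|z|^3)$. Fix a small compact sublevel set $\mathcal T$ of $H_1$.

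Choose $\gamma>0$, equal to $1$ on $\mathcal T$, so that $\gamma F$ has a complete flow $\psi^t$ on $\mathcal B$. Choose a smooth $W$ with $W=-L_FH_1$ on $\mathcal T$ and $W\ge w_0>0$ outside $\mathcal T$. Define
$$H(x)=\int_0^\infty W(\psi^t x)\,dt .$$
If $\psi^\tau x$ is interior to $\mathcal T$, then $H(x)=\int_0^\tau W(\psi^tx)\,dt+H_1(\psi^\tau x)$. So $H$ is smooth and equals $H_1$ on $\mathcal T$. The set $\{H\le c\}$ is compact, because it lies in $\psi^{-c/w_0}(\mathcal T)$. Moreover, $w:=-L_FH=W/\gamma$ is positive off $\mathcal A$.

Next we solve $\nabla H^\top R\nabla H=w$. Off $\mathcal A$, take $R=wI/|\nabla H|^2$. Near $\mathcal A$, Taylor's formula gives $w-(\partial_\theta H)^2=z^\top Q(\theta,z)z$, with $Q$ smooth, symmetric and $Q(\theta,0)=I$. There, take
$$R=\operatorname{diag}\big(1,\tfrac14P^{-1}QP^{-1}\big)$$
in the coordinates $(\theta,z)$. A partition of unity joins the two positive definite solutions.

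The field $v=F+R\nabla H$ is orthogonal to $\nabla H$. Hence $J=(v\wedge\nabla H)/|\nabla H|^2$ satisfies (2) and the required bound. The last claim follows from Lemma 1. ∎

**Remark 1.** The order of the singularity is optimal. Suppose (2) holds off an attractive periodic orbit, with $R\ge0$ and $H\in C^2$. Then $H$ is nonincreasing along solutions, so it is locally minimal on $\mathcal A$. Thus $|\nabla H|\le C\|x\|_{\mathcal A}$, and $\|J-R\|\ge c/\|x\|_{\mathcal A}$ near $\mathcal A$. This quantifies [1, Remark 2]. Related converse representations appear in [2,11,26].

### 4.2 Pumping-and-damping without splitting

**Assumption 1.** The field $F_0=(J_0-\Phi R_0)\nabla H$ is in EPD form, $\mathcal A$ lies in $\Sigma:=\{H=h\}$, and $\nabla H\ne0$ on $\mathcal A$.

For a lossless plant $f=J_0\nabla H$ and a periodic orbit of $f$, this holds with $u_0=0$ and $R_0=0$.

Let $y:=g^\top\nabla H$ be the passive output. We consider the law
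$$u=u_0+\big[S(x)-k(x)\Phi(x)I\big]y,\qquad S=-S^\top,\quad k>0. \tag{7}$$
It replaces $J_0$ by $J_0+gSg^\top$ and $R_0$ by $R_0+kgg^\top$, so the closed loop stays in EPD form.

Let $s$ collect the entries $S_{ij}$, $i<j$, and let $G$ have the corresponding columns $g_iy_j-g_jy_i$. These columns are tangent to all levels of $H$. With $F_k:=F_0-k\Phi gy$, the closed loop is
$$\dot x=F_k+Gs,\qquad\dot\Phi=-\alpha\Phi,\qquad \alpha:=\nabla H^\top R_0\nabla H+k|y|^2. \tag{8}$$

**Proposition 2.** Let Assumption 1 hold, and let $y\neq0$ on a dense subset of $\mathcal A$. The following are equivalent.

1. Some smooth feedback, equal to $u_0$ on $\mathcal A$ and obeying (4) near $\mathcal A$, makes $\mathcal A$ exponentially stable.
2. The pair $(F_0,G)$ on $\Sigma$ is stabilizable along $\mathcal A$.
3. There is a smooth $S$, vanishing on $\mathcal A$, such that (7) makes $\mathcal A$ exponentially stable for every $k>0$.

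*Proof.* (2 ⇒ 3) Lemma 1 gives $s$ on $\Sigma$ near $\mathcal A$, and we extend it smoothly. Since $F_k=F_0$ on $\Sigma$, the $n-2$ multipliers within $\Sigma$ lie in the open unit disc. By (8), the remaining one is $\exp(-\int_0^T\alpha(x_*)\,dt)<1$.

(3 ⇒ 1) This follows from (8).

(1 ⇒ 2) Write the feedback as $u_0+v$. Then $v=0$ on $\mathcal A$, and (4) gives $y^\top v=0$ on $\Sigma$ near $\mathcal A$. Near a point of $\mathcal A$ where $y\ne0$, we therefore have, on $\Sigma$,
$$v=Sy,\qquad S=(v\wedge y)/|y|^2,$$
and this $S$ vanishes on $\mathcal A$. At such a point, $D(gv)$ maps $T\Sigma$ into the range of $G$.

An uncontrollable mode $\lambda$ of $(F_0,G)$ thus annihilates $D(gv)\,T\Sigma$ at a dense set of times, and hence at all times. So $\lambda$ also solves the adjoint equation of the closed loop on $\Sigma$, and its $\mu$ is a closed-loop multiplier. Therefore $|\mu|<1$. ∎

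For the global statement, put $\mathcal K_c:=\{|\Phi|\le c\}$. Let $\mathcal Z$ be the set of points whose forward $F_0$-solution stays in $\{\Phi\ne0,\ y=0,\ R_0\nabla H=0\}$.

**Proposition 3.** Let Assumption 1 hold on $\mathcal X$, where $H$ has compact sublevel sets and $h$ is a regular value. Fix $k>0$. Suppose (7) makes $\mathcal A$ exponentially stable for some $s_0$ vanishing on $\mathcal A$, and that:

**H1.** $\Sigma$ is connected, $F_0$ preserves a smooth volume on $\Sigma$, and the Lie algebra generated by $F_0$ and the columns of $G$ spans $T\Sigma$ at every point of $\Sigma$.

**H2.** $\mathcal Z$ is a closed discrete set of equilibria, at each of which $DF_k$ has an eigenvalue with positive real part.

Then for every $\varepsilon>0$ there is a smooth $s$ such that $s=s_0$ near $\mathcal A$, $|s|\le\varepsilon$, $s=0$ outside $\mathcal K_\varepsilon$, and $\mathcal A$ is almost globally attractive. Moreover, for some $\delta,c,C>0$, the closed-loop flow $\phi^t$ satisfies
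$$\int_{\mathcal K_\delta}\|\phi^t(x)\|_{\mathcal A}^2\,dx\le Ce^{-ct}. \tag{9}$$

Steps 2 and 3 below use known tools: Rantzer's density criterion [17], the blending of controllers by densities [18], and the averaging of inputs along families of trajectories (see [19]).

*Proof.* By (8), each compact set $\mathcal K_c$ is forward invariant for every $s$. After a cutoff, we may assume $|s_0|\le\varepsilon$ everywhere. Let $\mathcal B_0$ be the basin of $F_k+Gs_0$. Let $\mathcal T\subset\mathcal B_0$ be a compact forward invariant neighbourhood of $\mathcal A$ on which the exponential estimate holds.

*Step 1: steering on $\Sigma$.* We use the following theorem ([15]; [16, Chapter 8]). On a compact connected manifold, a control-affine system with volume-preserving drift and full Lie rank is controllable by piecewise constant inputs with values in any given neighbourhood of zero. By H1, each $\bar x\in\Sigma$ can thus be steered to $\mathcal A$ with $|s|\le\varepsilon$.

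If $\bar x\notin\mathcal B_0$, stop this input at a time $\tau$ shortly before the first arrival in $\mathcal T$, when the state is already in $\mathcal B_0$. If $\bar x\in\mathcal B_0$, set $\tau=0$. Then apply $s_0(x)$ until a time $\tau'>\tau$ at which the state is interior to $\mathcal T$.

Under this same law, all points of some neighbourhood of $\bar x$ in $\mathcal X$ avoid $\mathcal T$ during $[0,\tau)$ and lie in $\mathcal T$ at time $\tau'$. Choose a nonnegative bump function that is supported in this neighbourhood and positive at $\bar x$.

By compactness, finitely many such bumps $\sigma_i$ have a sum $\sigma$ that is positive on $\Sigma$. Denote their laws by $s_i(t,x)$, $0\le t\le\tau_i'$, $i\ge1$. Choose $0<\delta<\varepsilon/3$ so that $\mathcal K_{3\delta}$ lies in $\{\sigma>0\}$ and misses $\mathcal Z$.

*Step 2: a static law.* Let $r_i(t,\cdot)$ be the density obtained by transporting $\sigma_i$ along $F_k+Gs_i$. Set
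$$\rho=\sum_i\int_0^{\tau_i'}r_i\,dt,\qquad \eta=\sum_i\int_0^{\tau_i'}r_is_i\,dt .$$
These are smooth functions of $x$, with $|\eta|\le\varepsilon\rho$, and $\rho>0$ wherever $\sigma>0$. On $\mathcal T$ we have $\eta=\rho s_0$, since no mass is there during an open-loop phase. Integrating the continuity equations in time gives
$$\operatorname{div}(\rho F_k+G\eta)=\sigma-\sum_ir_i(\tau_i',\cdot), \tag{10}$$
and the right-hand side equals $\sigma$ outside $\mathcal T$.

Take a cutoff $0\le\chi\le1$, equal to $1$ on $\mathcal K_{2\delta}$ and supported in $\mathcal K_{3\delta}$. Define $s=\chi\eta/\rho$, extended by zero, and $F=F_k+Gs$. On $\mathcal T\cap\mathcal K_\delta$ we have $s=s_0$. This neighbourhood of $\mathcal A$ is therefore forward invariant and converges exponentially to $\mathcal A$.

*Step 3: convergence in $\mathcal K_\delta$.* Let $c_0=\min_{\mathcal K_\delta}\sigma/\rho>0$ and $E_t=\{x\in\mathcal K_\delta:\phi^t(x)\notin\mathcal T\}$. Solutions from $E_t$ stay in $\mathcal K_\delta\setminus\mathcal T$ during $[0,t]$. There, $\operatorname{div}(\rho F)\ge c_0\rho$ by (10). Liouville's formula yields
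$$e^{c_0t}\int_{E_t}\rho\le\int_{\phi^t(E_t)}\rho\le\int_{\mathcal K_\delta}\rho .$$
So the measure of $E_t$ decays exponentially, and almost every point of $\mathcal K_\delta$ converges to $\mathcal A$. Splitting the integral over $E_{t/2}$ and its complement gives (9).

*Step 4: the remaining states.* Along a solution that never enters $\mathcal K_\delta$, $|\Phi|$ decreases to a positive limit. On its $\omega$-limit set we have $\alpha=0$, and hence $F=F_0$. That set is connected and lies in $\mathcal Z$, so it is a single equilibrium, near which $F=F_k$.

By the centre-stable manifold theorem [20, Theorem III.7], the points whose forward solutions remain near an equilibrium with an unstable eigenvalue lie on a $C^1$ submanifold of positive codimension. The set $\mathcal Z$ is countable, and preimages of null sets under the maps $\phi^j$, $j\in\mathbb N$, are null. Hence almost every solution enters $\mathcal K_\delta$ and avoids the exceptional set of Step 3. ∎

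### 4.3 Two actuators suffice for mechanical systems

Let the configuration space $\mathcal Q$ be a product of $N\ge2$ lines and circles, and let $M(q)>0$ be the inertia matrix. Consider
$$H=\tfrac12p^\top M^{-1}(q)p+U(q),\qquad\dot q=\nabla_pH,\qquad\dot p=-\nabla_qH+\sum_{i=1}^m b_i(q)u_i. \tag{11}$$
Here $u_0=0$, $F_0=f$ and $y_i=b_i^\top\dot q$. For $m=2$, the law (7) reads
$$u_1=s\,y_2-k(H-h)y_1,\qquad u_2=-s\,y_1-k(H-h)y_2. \tag{12}$$

The *basic functions* on $\mathcal Q$ are the non-angular coordinates and the sines and cosines of the angles. Let $\mathcal P$ be the finite-dimensional space of polynomials of degree at most $4N$ in the basic functions.

**Proposition 4 (main result).** Fix $M$, $U$ and any two smooth force fields $b_1^\circ,b_2^\circ$. For Lebesgue-almost every $(\pi_1,\pi_2)\in\mathcal P^2$, the actuators $b_i=b_i^\circ+\nabla\pi_i$ satisfy P1 and P2 for *every* nonconstant periodic orbit $\mathcal A$ of the free motion and every $\varepsilon>0$. Here $h$ is the energy of $\mathcal A$.

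**P1.** A smooth law (12), with $|u|\le\varepsilon$ everywhere and $u=0$ on $\mathcal A$, makes $\mathcal A$ exponentially stable.

**P2.** Suppose that $U$ is Morse with compact sublevel sets, that $h$ is a regular value of $U$, and that
$$\{U\le h\}\text{ is connected, and }U\text{ has no local minimum with value above }h. \tag{13}$$
Then the law in P1 can be chosen so that $\mathcal A$ is also almost globally attractive and (9) holds.

Both statements are sharp among locally Lipschitz feedbacks that obey (4) for the physical energy.

**P3.** With a single actuator, whichever it is, no such feedback makes $\mathcal A$ asymptotically stable.

**P4.** If the other hypotheses of P2 hold but (13) fails, no such feedback makes $\mathcal A$ almost globally attractive, whatever the actuators.

The perturbations are gradients, so the result also holds within the class of actuators that act on a generalized coordinate, $b_i=\nabla\beta_i(q)$.

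One pair of actuators must serve all orbits, including degenerate ones and those on which the mechanism periodically comes to rest. The next two lemmas provide this. The first uses finite-dimensional perturbations in the manner of [21].

**Lemma 2.** Let $\Lambda$ be a second-countable manifold of dimension $4N-1$. Let a curve $q(\ell,t)\in\mathcal Q$ and a matrix $C(\ell,t)$ with $N$ columns be smooth near $\Lambda\times\{0\}$. Suppose that, for each $\ell$, neither $\dot q(\ell,\cdot)$ nor $C(\ell,\cdot)$ is flat. Then, for any smooth $b^\circ$ and almost every $\pi\in\mathcal P$, none of the functions
$$t\mapsto C(\ell,t)\,(b^\circ+\nabla\pi)(q(\ell,t)),\qquad\ell\in\Lambda, \tag{14}$$
is flat.

*Proof.* Let $I$ denote a choice of one component of (14) and of $4N$ distinct derivative orders. Let $E_I(\ell,\pi)\in\mathbb R^{4N}$ collect these derivatives at $t=0$. This map is smooth, and affine in $\pi$. Let $\Lambda_I$ be the open set of those $\ell$ for which $E_I(\ell,\cdot)$ is onto.

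We claim that the countably many sets $\Lambda_I$ cover $\Lambda$. Fix $\ell$ and a non-flat row $a(t)^\top$ of $C$. The gradients of the basic functions span $\mathbb R^N$ at every point. Hence some basic function, minus its value at $q(0)$, gives a function $z$ that vanishes along $q(t)$ to a finite order $e'\ge1$. For $j=0,\dots,4N-1$, define $\pi^{(j)}\in\mathcal P$ as follows.

- If $a^\top\nabla z$ has finite order $e$ along the curve, take $\pi^{(j)}=z^{j+1}$.
- If $a^\top\nabla z$ is flat, choose a basic function $\xi$ for which $a^\top\nabla\xi$ has finite order $e$, and take $\pi^{(j)}=z^j\xi$.

In both cases $a^\top\nabla\pi^{(j)}$ has order exactly $e+je'$. The derivatives of these $4N$ functions, at these $4N$ orders, form an invertible triangular matrix. This proves the claim.

On $\Lambda_I\times\mathcal P$ the map $E_I$ is a submersion. Its zero set is therefore a manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ is null. Any $\pi$ for which some function (14) is flat lies in one of these projections. ∎

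We apply Lemma 2 to the $(4N-1)$-dimensional manifold
$$\Lambda=\{(x,\lambda):\ f(x)\ne0,\ \lambda^\top f(x)=0,\ \lambda\notin\mathbb R\nabla H(x)\}. \tag{15}$$
Each point of $\Lambda$ is the initial value of a free solution $(q(t),p(t))$ and of a solution $\lambda=(\lambda_q,\lambda_p)$ of $\dot\lambda=-Df^\top\lambda$. Put $w:=\lambda_p$ and $\Omega:=\dot q\wedge w$. Since $G=(0,\,y_2b_1-y_1b_2)$,
$$\lambda^\top G=y_2\,w^\top b_1-y_1\,w^\top b_2=b_2^\top\Omega\,b_1. \tag{16}$$

**Lemma 3.** At every point of $\Lambda$, neither $\dot q$ nor $\Omega$ is flat.

*Proof.* If $\dot q(0)=0$, then $\ddot q(0)=-M^{-1}\nabla U\neq0$, because $f(x)\neq0$. So $\dot q$ is not flat.

Since $f$ is Hamiltonian, $\delta x:=(\lambda_p,-\lambda_q)$ solves the variational equation. By (15), $dH(\delta x)=0$ and $\delta x$ is not a multiple of $f$. In the coordinates $(q,\dot q)$, the variation is $(w,\dot w)$ and $f$ is $(\dot q,\ddot q)$. Subtracting a multiple of $f$ from $\delta x$ changes neither $\Omega$ nor these two properties. Suppose $\Omega$ is flat, and evaluate everything below at $t=0$.

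*Case $\dot q\ne0$.* From $\Omega=0$, the vector $w$ is parallel to $\dot q$, so after a subtraction $w=0$. Then $\dot\Omega=\dot q\wedge\dot w=0$ gives $\dot w=\kappa\dot q$. Now $0=dH(\delta x)=\kappa\,\dot q^\top M\dot q$. Hence $\delta x=0$, a contradiction.

*Case $\dot q=0$.* From $\dot\Omega=\ddot q\wedge w=0$ we get $w=\kappa\ddot q$. Then
$$0=dH(\delta x)=\nabla U^\top w=-\kappa\,\nabla U^\top M^{-1}\nabla U,$$
so $w=0$. Next, $\ddot\Omega=2\,\ddot q\wedge\dot w=0$ shows that $\dot w$ is parallel to $\ddot q$. Thus $\delta x$ is a multiple of $f$, again a contradiction. ∎

*Proof of Proposition 4.* Apply Lemma 2 with $C=\Omega$. For almost every $\pi_1$, the vector $\Omega b_1$ is flat at no point of $\Lambda$. For each such $\pi_1$, apply Lemma 2 again with $C=(\Omega b_1)^\top$. For almost every $\pi_2$, the function (16) is then flat at no point of $\Lambda$.

The set of exceptional pairs is the projection of a closed subset of $\Lambda\times\mathcal P^2$. It is thus $\sigma$-compact, and it is null by Fubini's theorem. If $U$ is Morse, it has countably many critical points, and we also discard the null set of pairs for which $b_1$ vanishes at one of them.

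Fix a remaining pair. It has three properties.

**(a)** *At every non-equilibrium point, $f,G,\operatorname{ad}_fG,\operatorname{ad}_f^2G,\dots$ span $\ker dH$.* Indeed, $\frac{d^j}{dt^j}\lambda^\top G=\lambda^\top\operatorname{ad}_f^jG$. So a covector that annihilates all these fields is a multiple of $\nabla H$. This is a condition of Jurdjevic–Quinn type [22] on the energy level.

**(b)** *On its energy level, $(f,G)$ is controllable along every periodic orbit.* By (a), the real and imaginary parts of a solution of (6) are multiples of $\nabla H$. They therefore vanish on $T\Sigma$.

**(c)** *Along a nonconstant free solution, $y$ vanishes on no time interval.* Since $N\ge2$, there are points of $\Lambda$ above every non-equilibrium $x$. By (16), a flat $y$ would make $\lambda^\top G$ flat.

*Proof of P1.* By (b), (c) and Proposition 2, there is a stabilizing $s$ that vanishes on $\mathcal A$. A cutoff gives $|s||y|\le\varepsilon/2$. The gain $k=\varepsilon/(1+\Phi^2|y|^2)$ gives $k|\Phi||y|\le\varepsilon/2$.

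*Proof of P2.* We check the hypotheses of Proposition 3, with the same $k$. The function $H$ has compact sublevel sets, and $h$ is a regular value. The compact set $\Sigma$ projects onto the connected set $\{U\le h\}$, with fibres that are points or $(N-1)$-spheres. Hence $\Sigma$ is connected. The free flow preserves the Liouville volume on $\Sigma$, so (a) gives H1.

By (c), $\mathcal Z$ consists of the points $(\bar q,0)$ with $\nabla U(\bar q)=0$. This set is closed and discrete. With $b=[b_1\ b_2]$, the linearization of $F_k$ at such a point is
$$M\ddot\xi+k\Phi\,bb^\top\dot\xi+\nabla^2U\,\xi=0 .$$

- If $\Phi<0$, its first-order form has trace $-k\Phi\operatorname{tr}(M^{-1}bb^\top)>0$. So it has an unstable eigenvalue.
- If $\Phi>0$, then $\nabla^2U$ has a negative eigenvalue by (13). The least eigenvalue of $\nu^2M+\nu k\Phi bb^\top+\nabla^2U$ is negative at $\nu=0$ and positive for large $\nu$. It vanishes at some $\nu>0$, which is an unstable eigenvalue.

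Thus H2 holds. Proposition 3 provides an arbitrarily small $s$ supported in the compact set $\mathcal K_1$, so we can again ensure $|s||y|\le\varepsilon/2$.

*Proof of P3.* For $m=1$, inequality (4) forces $yu=0$ on $\Sigma$ near $\mathcal A$. Consider a point $(q,p)$ there with $b_1(q)\neq0$. If $U(q)<h$, the fibre of $\Sigma$ over $q$ is an ellipsoid, and the linear form $y$ is nonzero on a dense subset of it. So $u=0$ by continuity. If $U(q)=h$, then $\nabla U(q)\ne0$, and the point is a limit of points of the first kind.

Hence $b_1u=0$ on $\Sigma$ near $\mathcal A$, and the closed loop preserves the Liouville volume there. Asymptotic stability would make a compact neighbourhood of $\mathcal A$ in $\Sigma$ converge uniformly to $\mathcal A$. This is impossible, because $\mathcal A$ has zero volume when $\dim\Sigma\ge3$.

*Proof of P4.* Under (4), each component of $\{H\le h\}$ is forward invariant. These components are compact and have nonempty interior. If $\{U\le h\}$ is disconnected, one of them misses $\mathcal A$.

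If instead $U$ has a local minimum $\bar q$ above $h$, then $H$ is nonincreasing near its strict local minimum $(\bar q,0)$. This traps a neighbourhood of that point. In both cases an open set is not attracted. ∎

### 4.4 Comparison of MSEA-PBC and EPD-PBC

By Proposition 1, every exponentially stable EPD closed loop is also an MSEA closed loop. The converse fails. An EPD closed loop always has the positive real multiplier $\exp(-\int_0^T\alpha(x_*)\,dt)$, whereas an exponentially stable orbit in dimension three may have two non-real multipliers.

For controllable orbits, a suitable choice of feedback removes this difference, without the structural hypotheses of [1, Proposition 3].

**Proposition 5.** Suppose $(F_0,g)$ is controllable along $\mathcal A$. Then some smooth feedback, equal to $u_0$ on $\mathcal A$, makes $\mathcal A$ exponentially stable and puts the closed loop in EPD form on its entire basin, with smooth $H$, $J$ and $R>0$.

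*Proof.* Use Lemma 1 to obtain a closed loop $F$ with distinct multipliers in $(1/2,2/3)$. Choose $\gamma>0$ so that $\dot\theta=1$ for $\gamma F$ near $\mathcal A$, and let $\psi^t$ be the flow of $\gamma F$.

Any product of two or more multipliers is less than $4/9$, so it is not a multiplier. By Sternberg's theorem [23], a smooth contraction without such resonances is smoothly conjugate to its linear part. Hence there is a small open disc $\Delta\subset\{\theta=0\}$ around $x_*(0)$, mapped into itself by the Poincaré map $\Pi$, and a function $\zeta$ on $\Delta$ with
$$d\zeta\ne0,\qquad\zeta\circ\Pi=\mu\zeta,\qquad0<\mu<1.$$

Extend $\zeta$ along the flow, as for Koopman eigenfunctions [24], by
$$\Phi(x)=\mu^{-t/T}\zeta(\psi^tx)\qquad\text{whenever }t\ge0\text{ and }\psi^tx\in\Delta .$$
Every point of the basin has such a time $t$, and any two differ by a multiple of $T$. So $\Phi$ is well defined, and it is smooth by transversality. It vanishes on $\mathcal A$ and satisfies $\Phi\circ\psi^t=\mu^{t/T}\Phi$.

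Thus $\nabla\Phi\neq0$ on the basin, and $L_F\Phi=-\alpha\Phi$ with $\alpha=-\ln\mu/(T\gamma)>0$. Apply (5) with $H=\Phi$ and $h=0$. ∎

### 4.5 Discussions

**Remark 2.** The obstruction P3 is specific to the physical energy. In (15), replace the last condition by $\lambda\neq0$. Then $w$ is never flat, since $(w,\dot w)\neq0$. Lemma 2 with $C=w^\top$ shows that, for almost every single actuator, $(f,g)$ is controllable along every free periodic orbit. Proposition 5 then gives an EPD design with a shaped energy.

**Remark 3.** In P2, "almost" cannot be removed. Under (4), the compact manifold $\Sigma$ is mapped onto itself by the flow. It therefore cannot lie in the basin of the asymptotically stable proper subset $\mathcal A$.

**Remark 4.** The gain $s$ comes from a periodic linear design and finitely many integrations along trajectories. It is not given in closed form, and we do not estimate the constants in (9). The equivalences in Propositions 1 and 2 concern exponential stability, whereas the sufficient conditions of [1] also allow slower convergence.

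## 5 Oscillator Chain Example

Proposition 4 does not identify a particular pair of actuators. For chains, an explicit pair is available.

In (11), take $M=I$, $\mathcal Q=\mathbb R^N$ and a real analytic $U$. Assume that $K:=\nabla^2U$ is tridiagonal and that the entries $K_{i,i+1}$ never vanish. Actuate only the first two masses, so that $y=(p_1,p_2)$. Call a free periodic orbit *nondegenerate* if $1$ is not a multiplier within its energy level.

**Proposition 6.** For this chain and any $N\geq2$, statements P1 and P2 hold for every nondegenerate periodic orbit.

*Proof.* It suffices to verify property (c), controllability along the orbit, and the Lie rank condition in H1. The proofs of P1 and P2 then apply unchanged.

Along a free solution, both $w=\lambda_p$ and $p$ solve $\ddot w=-Kw$, and $w=p$ corresponds to $\lambda=\nabla H$. Reading the rows of this equation in order shows that a solution whose first component vanishes on an interval is zero. Applied to $p$, this gives (c).

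Suppose $\lambda^\top G=w_1p_2-w_2p_1\equiv0$ along a nonconstant solution. The Wronskian $c=p_1\dot w_1-\dot p_1w_1$ is then constant, since
$$\dot c=K_{12}(w_1p_2-w_2p_1)=0.$$
If $c=0$, then $w_1=\kappa p_1$ on an interval, for a constant $\kappa$. Hence $w=\kappa p$ and $\lambda=\kappa\nabla H$.

An uncontrollable mode on $\Sigma$ must therefore have $c\ne0$. Now $c$ is linear in $\lambda$ and vanishes on $\nabla H$. So the relation $\lambda(0)=\mu\lambda(T)$ on $T\Sigma$ gives $c=\mu c$. Thus $\mu=1$, which nondegeneracy excludes.

For the Lie rank, first take a point with $p_1=0\ne p_2$ and a covector that annihilates every $\operatorname{ad}_f^jG$ there. Analyticity gives $\lambda^\top G\equiv0$. At the initial time this forces $w_1=0$, so $c=0$ and $\lambda$ is a multiple of $\nabla H$. The rank is therefore $2N-1$ at this point.

Any non-equilibrium point flows under $f$ to one with $p_1\ne0$. The flow of $G$ then rotates $(p_1,p_2)$ until $p_1=0\neq p_2$. The rank of a Lie algebra of analytic fields is constant along their flows [25], which completes the proof. ∎

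For instance, take the Fermi–Pasta–Ulam–Tsingou chain
$$U=\sum_{i=0}^N\Big[\tfrac12(q_{i+1}-q_i)^2+\tfrac\beta4(q_{i+1}-q_i)^4\Big],\qquad q_0=q_{N+1}=0,\quad\beta\ge0.$$
Its potential is strongly convex, so the hypotheses of P2 hold for every $h>0$.

Nondegenerate orbits exist for every $N$. Indeed, the linear frequencies satisfy $\omega_1<\dots<\omega_N$. The small Lyapunov orbits of the highest mode have multipliers close to $e^{\pm2\pi i\omega_j/\omega_N}\ne1$, $j<N$.

## 6 Multi-link Pendulum Example

The pendulum treated in [1] has one degree of freedom. Consider instead a frictionless planar pendulum with $N\ge2$ links and a fixed pivot. In absolute angles, $\mathcal Q$ is the $N$-torus and $U=-\sum_ic_i\cos q_i$, with $c_i>0$.

**Corollary 1.** For almost every pair of actuators in the sense of Proposition 4, the following holds. Every free periodic orbit whose energy is not one of the numbers $\pm c_1\pm\dots\pm c_N$ can be made exponentially stable and almost globally attractive by a smooth, arbitrarily small law (12).

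*Proof.* The potential is Morse, and the listed numbers are its critical values. Its only local minimum is $q=0$. Each component of a regular sublevel set contains a local minimum, so (13) holds. Apply P2. ∎

## 7 Concluding Remarks

Pumping-and-damping needs neither a planar orbit nor a split energy. For natural periodic orbits of frictionless mechanical systems with $N\ge2$, it also needs no energy shaping, provided two generic actuators are available. Two is the smallest possible number.

Three questions remain open here:

- finding closed-form gains $s$, and bounding the convergence rate in terms of $N$ and the input size;
- treating friction in unactuated directions, where the physical energy no longer satisfies Assumption 1;
- characterizing non-exponential stabilization when uncontrollable multipliers lie on the unit circle.
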